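# The Cost of Positivity in Total Variation Approximation of Spectral Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the signed-measure solution of total variation extremum problems extends to spectral approximation. A nominal probability measure on the unit circle is to be moved, at least cost in total variation, until its first $m$ covariances equal those of a target with infinite support. Signed measures lead to a formula in terms of the oscillation seminorm, which bounds this cost from below. We show that for every target the formula can be too small by a factor $(4/\pi^2+o(1))\log^2m$, as can every lower bound that uses only these $m$ nominal covariances. For white noise the worst factor is found exactly for each $m$.

For targets with a spectral density we also find the behavior uniformly in $m$. When the formula returns at most $\varepsilon$, the true cost can be $(4/\pi^2-o(1))\,\varepsilon\log^2(1/\varepsilon)$, and this is sharp for smooth positive densities. The worst cost tends to zero with $\varepsilon$ if and only if the density satisfies Szegő's condition.

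**Keywords:** Total variation distance, signed measures, covariance constraints, Lebesgue constant, Szegő condition.

## I. Introduction

Total variation distance compares measures without assuming absolute continuity, so it applies to spectra with lines as well as to spectral densities. Charalambous, Tzortzis, Loyka and Charalambous [1] studied the distance from a nominal measure $\mu$ to the class $\{\nu:\int\ell\,d\nu\le D\}$. For $D<\int\ell\,d\mu$, a signed measure that transfers mass from a maximizer of $\ell$ to a minimizer leads to their expression [1, Sec. III-B]

$$\frac{2\left(\int\ell\,d\mu-D\right)}{\operatorname{osc}(\ell)},\qquad \operatorname{osc}(\ell)=\sup\ell-\inf\ell. \tag{1}$$

This equals the distance when $\mu$ has enough mass on the maximizers. In general it is a lower bound, and for one constraint on a finite alphabet [1] supplies the water-filling correction. The same paper proposes spectral measures under moment constraints as an application.

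That application has many constraints at once. The best use of (1) is then to optimize it over all linear combinations of the constraints. We ask how much is lost, and prove the following for covariance constraints.

- **(a)** For every target with infinite support and every $m$, the worst ratio between the true distance and the optimized formula is at least the squared Lebesgue constant of $m+1$ equally spaced points. White noise attains this bound. No other function of the first $m$ nominal covariances can go below it.
- **(b)** For every target density, a value $\varepsilon$ of the formula is compatible, for suitable $m$, with a true distance $(4/\pi^2-o(1))\,\varepsilon\log^2(1/\varepsilon)$. A matching upper bound holds uniformly in $m$ for smooth positive densities, including all stable and invertible ARMA spectra.
- **(c)** For a target density $w$, a small value of the formula forces a small true distance, uniformly in $m$, if and only if $\log w$ is integrable. For a band-limited target the formula can be exponentially small in $m$ while the distance is at least $1/16$.

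The condition in (c) says that the target process is purely nondeterministic. To our knowledge these results are new.

Section II states the problems and discusses earlier work. Section III describes the extremum measures. Section IV treats fixed $m$, and Section V treats all $m$ together. Section VI gives examples. The uniform upper bounds are proved in the Appendix.

## II. Extremum Problems

Let $\mathbb T$ be the unit circle, $\lambda$ normalized arc length, and $\mathcal M_1$ the set of probability measures on $\mathbb T$. These are the spectral measures of complex stationary sequences of unit variance. As in [1], $\|\nu-\mu\|_{TV}$ takes values in $[0,2]$.

Write $\mathcal T_m$ for the real trigonometric polynomials of degree at most $m$, and $\mathcal P_m$ for the complex polynomials in $z$ of degree at most $m$. For $f\in\mathcal P_m$ put $f^*(z)=z^m\overline{f(1/\bar z)}$. By the Fejér–Riesz theorem, the nonnegative elements of $\mathcal T_m$ are the functions $|f|^2$ with $f\in\mathcal P_m$.

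Throughout, $m\ge1$, $n=m+1$, and the target $\sigma\in\mathcal M_1$ has infinite support. The norms of $L^p(\lambda)$ and $L^2(\sigma)$ are $\|\cdot\|_p$ and $\|\cdot\|_\sigma$.

**Problem II.1.** Given a nominal measure $\mu\in\mathcal M_1$, find

$$R_m(\mu)=\min_{\nu\in\mathbb Q_m}\|\nu-\mu\|_{TV},\qquad \mathbb Q_m=\Big\{\nu\in\mathcal M_1:\int z^jd\nu=\int z^jd\sigma,\ 1\le j\le m\Big\}.$$

The minimum exists by weak* compactness. Optimizing (1) over the constraints gives

$$S_m(\mu)=\sup_{\ell\in\mathcal T_m\ \text{nonconstant}}\frac{2\int\ell\,d(\mu-\sigma)}{\operatorname{osc}(\ell)}=\sup_{\ell\in\mathcal T_m,\ \|\ell\|_\infty\le1}\int\ell\,d(\mu-\sigma).$$

By the Hahn–Banach theorem, $S_m(\mu)$ is the value of Problem II.1 when $\nu$ may be a signed measure of total mass one. Thus $S_m\le R_m$, and the gap is due to positivity alone.

**Problem II.2.** Find

$$C_m(\sigma)=\sup_{\mu\in\mathcal M_1\setminus\mathbb Q_m}\frac{R_m(\mu)}{S_m(\mu)},\qquad \omega_\sigma(\varepsilon)=\sup\{R_m(\mu):m\ge1,\ \mu\in\mathcal M_1,\ S_m(\mu)\le\varepsilon\}.$$

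### A. Related Extremum Problems

1. The number $C_m(\sigma)$ is the best constant in an error bound of Hoffman's type [2]. The oscillation formula is also used for dynamic programming in [3].
2. The closest problem we know is closeness to $k$-wise uniformity on the discrete cube, posed by Alon, Goldreich and Mansour [4]. O'Donnell and Zhao [5] bound that distance by the $\ell^2$ norm of the low-order Fourier coefficients, and prove lower bounds by linear programming duality. We also use duality. Our comparison is with the signed distance itself, and our target is arbitrary.
3. Karlsson and Georgiou [6] note that $\mathbb Q_m$ has the largest possible diameter in total variation, and they bound its diameter in weakly continuous metrics. Problem II.1 concerns the distance to this set.
4. Erdős conjectured that equally spaced nodes minimize the Lebesgue constant of polynomial interpolation on $\mathbb T$. Brutman [7] and Brutman and Pinkus [8] proved this. We use it in the following form: for every $n$-point set $X\subset\mathbb T$,

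$$\max\{\|f\|_\infty:f\in\mathcal P_m,\ |f|\le1\text{ on }X\}\ \ge\ \Lambda_n:=\frac1n\sum_{j=1}^n\csc\frac{(2j-1)\pi}{2n}. \tag{2}$$

Here $\Lambda_n>1$ for $n\ge2$, and $\Lambda_n=\frac2\pi\log n+O(1)$.

## III. Characterization of Extremum Measures

The first lemma combines Lagrange duality with the water-filling of [1]. For $q\ge0$ define

$$J_\mu(q)=\int\min(q,1)\,d\mu-\int q\,d\sigma.$$

**Lemma III.1.** *For every nonnegative $q\in\mathcal T_m$ we have $R_m(\mu)\ge2J_\mu(q)$. Moreover, there are $\nu\in\mathbb Q_m$ and $f\in\mathcal P_m$ such that*

$$R_m(\mu)=2J_\mu(|f|^2),\qquad |f|\le1\quad\nu\text{-a.e.} \tag{3}$$

*In particular, $\|f\|_\sigma\le1$ and $R_m(\mu)\le\|f\|_\infty^2S_m(\mu)$.*

*Proof.* For every $\nu'\in\mathcal M_1$,

$$\tfrac12\|\nu'-\mu\|_{TV}+\int q\,d\nu'\ \ge\ \int\min(q,1)\,d\mu+\int(q-1)^+d\nu'. \tag{4}$$

Taking $\nu'\in\mathbb Q_m$ proves the first claim.

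The covariance vector of $\sigma$ is interior to the convex set of all covariance vectors. Otherwise a nonzero nonnegative element of $\mathcal T_m$ would vanish on the infinite support of $\sigma$. The optimal value is convex in the prescribed covariances, so it has a subgradient there. Hence, for some $q\in\mathcal T_m$, a solution $\nu$ of Problem II.1 minimizes the left side of (4) over $\mathcal M_1$. After adding a constant, $\min q=0$.

Move the mass of $\mu$ on $\{q>1\}$ to a zero of $q$. This shows that the minimum is at most $\int\min(q,1)\,d\mu$. By (4), it equals this number and $q\le1$ holds $\nu$-a.e. Writing $q=|f|^2$ gives (3). Finally, $\|f\|_\sigma^2=\int q\,d\nu\le1$ and $J_\mu(q)\le\int q\,d(\mu-\sigma)\le\frac12\|q\|_\infty S_m(\mu)$. ∎

Our unfavorable nominal measures are line spectra given by Szegő quadrature [9]. We recall the standard facts needed [10].

Let $\varphi=\varphi_m$ be the orthonormal polynomial of degree $m$ for $\sigma$, with positive leading coefficient. Its zeros lie in the open disc, so $\Theta=z\varphi/\varphi^*$ is a Blaschke product of degree $n$. The reproducing kernel of $\mathcal P_m\subset L^2(\sigma)$ is

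$$K(z,y)=\varphi^*(z)\overline{\varphi^*(y)}\,\frac{1-\Theta(z)\overline{\Theta(y)}}{1-z\bar y}. \tag{5}$$

In particular, $K(y,y)=|\varphi(y)|^2|\Theta'(y)|$ on $\mathbb T$. These objects depend only on the first $m$ covariances. They are defined, and vary continuously, wherever the Toeplitz matrix is positive definite.

**Lemma III.2** (classical). *For $\beta\in\mathbb T$, the $n$-point measure $\nu_\beta=\sum_{\Theta(y)=\beta}\delta_y/K(y,y)$ belongs to $\mathbb Q_m$, and*

$$\int\nu_\beta\,d\lambda(\beta)=|\varphi|^{-2}\lambda. \tag{6}$$

*Proof.* By (5), the kernels at the $n$ solutions of $\Theta(y)=\beta$ form an orthogonal basis of $\mathcal P_m$. Parseval's identity gives $\nu_\beta\in\mathbb Q_m$. The change of variables $\beta=\Theta(y)$ gives (6). ∎

## IV. A Fixed Number of Constraints

**Theorem IV.1.** *For every target $\sigma$ with infinite support and every $m\ge1$,*

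$$C_m(\sigma)\ \ge\ C_m(\lambda)=\Lambda_{m+1}^2.$$

*More generally, suppose that $E(\mu)$ depends on $\mu$ only through its first $m$ covariances, and that $E\le R_m\le C\,E$ on $\mathcal M_1$. Then $C\ge\Lambda_{m+1}^2$.*

The theorem follows from the next two lemmas.

**Lemma IV.2.** *For all small $a>0$ there are $\mu_a,\mu_a'\in\mathcal M_1$, with the same first $m$ covariances, such that*

$$S_m(\mu_a)=S_m(\mu'_a)=R_m(\mu_a')=2a,\qquad \liminf_{a\to0}\frac{R_m(\mu_a)}{2a}\ge\Lambda_n^2.$$

*Proof.* Let $X=\{\Theta=1\}$. Let $q$ maximize $\|q\|_\infty$ among the nonnegative elements of $\mathcal T_m$ with $q\le1$ on $X$. By (2), $A=\|q\|_\infty\ge\Lambda_n^2>1$.

Put $c=\min q$. If $c=1$, then $q-1$ has $n$ double zeros and vanishes identically, which is impossible. So $c<1$, and $(q-c)/(1-c)$ is a competitor with norm $(A-c)/(1-c)$. This forces $c=0$. Choose $x,y$ with $q(x)=A$ and $q(y)=0$.

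The covariance vector of $\sigma$ is interior. Thus, for small $a$, some $\rho_a\in\mathcal M_1$ has the first $m$ covariances of $(\sigma-a\delta_y)/(1-a)$. Set $\mu'_a=(1-a)\rho_a+a\delta_x$. Since $(1-a)\rho_a+a\delta_y\in\mathbb Q_m$, we have $R_m(\mu_a')\le2a$. Testing with $q$ gives $S_m(\mu'_a)\ge2a$.

Let $\mu_a$ be the quadrature of Lemma III.2 for $\mu_a'$, with $\beta=1$. Its nodes converge to $X$, so $b_a=\max(1,\max_{\operatorname{supp}\mu_a}q)\to1$. By Lemma III.1,

$$R_m(\mu_a)\ge2J_{\mu_a}(q/b_a)=\frac{2}{b_a}\int q\,d(\mu_a-\sigma)=\frac{2aA}{b_a}.\qquad∎$$

The next lemma reverses (2) on the supports of measures with white covariances. Its proof uses an interpolating majorant, in the manner of Beurling and Selberg [11].

**Lemma IV.3.** *Let $\nu\in\mathcal M_1$ satisfy $\int z^jd\nu=0$ for $1\le j\le m$. If $f\in\mathcal P_m$ and $|f|\le1$ $\nu$-a.e., then $\|f\|_\infty\le\Lambda_n$.*

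*Proof.* Put $s=|\sin(\theta/2)|$, and let $Y$ be the polynomial of degree $n$ with $Y(s^2)=\cos^2(n\theta/2)$. For real $t$,

$$Y(-t^2)=\cosh^2(n\operatorname{arsinh}t)\ge1+n^2t^2.$$

Define

$$M(e^{i\theta})=\frac2\pi\int_0^\infty\Big(1-\frac{Y(s^2)}{Y(-t^2)}\Big)\frac{dt}{s^2+t^2}.$$

The integrand is a polynomial of degree $m$ in $s^2$, with coefficients $O((1+t^2)^{-1})$. Hence $M\in\mathcal T_m$. For $s>0$,

$$\frac2\pi\int_0^\infty\frac{s\,dt}{(s^2+t^2)(1+n^2t^2)}=\frac1{1+ns}\le\frac1{1+|\sin(n\theta/2)|}.$$

It follows that

$$sM\ge1-\frac{\cos^2(n\theta/2)}{1+|\sin(n\theta/2)|}=|\sin(n\theta/2)|.$$

Thus $M\ge|1+z+\dots+z^m|$ on $\mathbb T$.

At the $n$ points $\theta=(2j-1)\pi/n$ we have $M=1/s$. Averaging over these points is exact on $\mathcal T_m$, so $\int M\,d\lambda=\Lambda_n$. For $x\in\mathbb T$, the moment conditions now give

$$|f(x)|=\Big|\int f(y)\sum_{j=0}^m(x\bar y)^j\,d\nu(y)\Big|\le\int M(x\bar y)\,d\nu(y)=\Lambda_n.\qquad∎$$

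Lemma IV.2 gives both lower bounds in Theorem IV.1, since $E(\mu_a)=E(\mu_a')\le2a$. Lemmas III.1 and IV.3 give $C_m(\lambda)\le\Lambda_n^2$. This proves the theorem.

## V. Bounds Uniform in the Number of Constraints

**Theorem V.1.** *Let $\sigma=w\lambda$.*

1. *For every density $w$,*
$$\liminf_{\varepsilon\to0}\frac{\omega_\sigma(\varepsilon)}{\varepsilon\log^2(1/\varepsilon)}\ge\frac4{\pi^2}.$$
2. *If $\sum_j|j||\hat w(j)|<\infty$ and $\min w>0$, then this ratio converges to $4/\pi^2$.*
3. *We have $\omega_\sigma(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\log w\in L^1(\lambda)$. If $\log w\notin L^1(\lambda)$, then $\omega_\sigma(\varepsilon)\ge\big(\int w^{1/3}d\lambda\big)^3$ for every $\varepsilon>0$.*

The lower bounds are the two propositions below. The upper bounds are in the Appendix.

### A. Targets with Small Prediction Error

Let $e_m=\min\{\|p\|_\sigma^2:p\text{ monic of degree }m\}$ be the linear prediction error of order $m$. The leading coefficient of $\varphi_m$ is $e_m^{-1/2}$. Szegő's theorem [10] states that $e_m\to\exp\int\log w\,d\lambda$, which is zero when $\log w\notin L^1(\lambda)$.

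**Proposition V.2.** *Let $\sigma=w\lambda$. For every $m$ there is $\mu\in\mathcal M_1$ with*

$$S_{m+1}(\mu)\le2e_m,\qquad R_{m+1}(\mu)\ge\Big(\int w^{1/3}d\lambda\Big)^3.$$

*Proof.* We take $\mu=\nu_\beta\in\mathbb Q_m$ for a suitable $\beta$. The Szegő recursion [10] reads $z\varphi=\rho\varphi_{m+1}+\alpha\varphi^*$, with $|\alpha|<1$ and $\rho^2=1-|\alpha|^2$. Hence

$$B=z\varphi-\beta\varphi^*=\rho\varphi_{m+1}+(\alpha-\beta)\varphi^*.$$

The polynomial $B$ vanishes on the support of $\nu_\beta$. The vectors $\varphi_{m+1}$ and $\varphi^*$ are orthonormal in $L^2(\sigma)$.

*The signed distance.* The function $B\overline{\varphi^*}$ has frequencies in $[-m,m+1]$ and top coefficient $1/e_m$. Integrating it against $\sigma-\nu_\beta$ gives

$$\int z^{m+1}d(\sigma-\nu_\beta)=(\alpha-\beta)e_m.$$

Every $\ell\in\mathcal T_{m+1}$ satisfies $2|\hat\ell(m+1)|\le\|\ell\|_\infty$, as an alternating average over $2m+2$ suitably rotated equally spaced points shows. Therefore $S_{m+1}(\nu_\beta)\le2e_m$.

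*The true distance.* Let $g\in\mathcal P_m$ interpolate $\varphi^*/|\varphi^*|$ on the support of $\nu_\beta$. Then $\|g\|_\sigma=1$ and

$$\int g\overline{\varphi^*}\,d\sigma=A_\beta:=\int|\varphi|\,d\nu_\beta.$$

Let $f\in\mathcal P_{m+1}$ be $g$ minus its orthogonal projection on $B$ in $L^2(\sigma)$. We still have $|f|=1$ on the support of $\nu_\beta$. Thus

$$J_{\nu_\beta}(|f|^2)=1-\|f\|_\sigma^2=\frac{A_\beta^2}{1+P(\beta)},\qquad P(\beta)=\frac{1-|\alpha|^2}{|\alpha-\beta|^2}.$$

The Poisson kernel $P$ has mean one. By the Cauchy–Schwarz inequality and (6),

$$\int\frac{2A_\beta^2}{1+P(\beta)}\,d\lambda(\beta)\ge\Big(\int A_\beta\,d\lambda(\beta)\Big)^2=\Big(\int|\varphi|^{-1}d\lambda\Big)^2.$$

Since $\int|\varphi|^2w\,d\lambda=1$, Hölder's inequality gives $\int w^{1/3}d\lambda\le(\int|\varphi|^{-1}d\lambda)^{2/3}$. By Lemma III.1, some $\beta$ has the required property. ∎

### B. Targets Satisfying Szegő's Condition

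**Proposition V.3.** *If $\sigma=w\lambda$ and $\log w\in L^1(\lambda)$, then $\omega_\sigma(\varepsilon)\ge(4/\pi^2-o(1))\,\varepsilon\log^2(1/\varepsilon)$.*

*Proof.* We add a weak spectral line to $\sigma$ and take a quadrature of the result. Put $L=\log(1/\varepsilon)$, $a=\varepsilon/2$ and $n=\lfloor1/(\varepsilon L)\rfloor$. As $\varepsilon\to0$, we have $an\to0$ and $\log n\sim L$.

Let $\tau_n$ be the probability measure $d\theta/(Z_n|\theta|)$ on $1/n\le|\theta|\le1/\log n$. Then $Z_n\sim2L$. For each fixed integer $j\ne0$, integration by parts gives $\int e^{ijn\theta}d\tau_n=O(1/Z_n)$. So under $\tau_n$ the law of $e^{in\theta}$ tends to $\lambda$.

*Step 1: the position of the line.* Let $D$ be the outer function with $|D|^2=w$ and $D(0)>0$. Szegő's asymptotic formula [10, Sec. 2.4] states that $\varphi_m^*D\to1$ in $L^2(\lambda)$. Hence $\varphi^*_m\to1/D$ in measure. Since rotation is continuous in measure, the function

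$$\Delta_n(x)=\int\min\Big(1,\Big|\frac{\varphi^*(xe^{i\theta})}{\varphi^*(x)}-1\Big|\Big)d\tau_n(\theta)$$

tends to zero in $L^1(\lambda)$. Also, $|\varphi_m|$ is bounded in probability and $\int|\Theta'|d\lambda=n$. By Markov's inequality, there are a constant $C$ and points $x=x_n$ with

$$\Delta_n(x)\to0,\qquad|\varphi(x)|\le C,\qquad K(x,x)\le Cn.$$

*Step 2: the effect of the line.* Let $\sigma_a=(1-a)\sigma+a\delta_x$, and mark its objects by the subscript $a$. The reproducing property gives

$$(1-a)K_a(z,y)=K(z,y)-cK(z,x)K(x,y),\qquad c=\frac a{1-a+aK(x,x)}.$$

Taking $y=0$ shows that $\varphi_a^*(z)$ is a constant multiple of $\varphi^*(z)-cK(z,x)\varphi^*(x)$. By (5) and Step 1, this expression equals $\varphi^*(z)(1+O(an))$ at $z=x$, and uniformly at $z=xe^{i\theta}$ with $\theta\in\operatorname{supp}\tau_n$. Consequently

$$r(\theta)=\varphi_a^*(xe^{i\theta})/\varphi_a^*(x)\to1\quad\text{in }\tau_n\text{-probability}.$$

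Therefore the law of $\zeta(\theta)=\Theta_a(xe^{i\theta})/\Theta_a(x)=e^{in\theta}\,\overline{r(\theta)}/r(\theta)$ also tends to $\lambda$.

*Step 3: the quadrature.* Let $\nu_{a,\beta}$ be the quadratures of $\sigma_a$, and put $H_\beta=\int|K_a(x,y)|\,d\nu_{a,\beta}(y)$. Let $\chi\ge0$ be continuous on $\mathbb T$ with mean one. By (5) and (6),

$$\int\chi\Big(\frac\beta{\Theta_a(x)}\Big)H_\beta\,d\lambda(\beta)\ge\frac{Z_n}{2\pi}\int\frac{\chi(\zeta)|1-\zeta|}{|r|}\,d\tau_n\ge\frac L\pi\Big(\int\chi(z)|1-z|\,d\lambda-o(1)\Big).$$

Since $\chi$ may be concentrated arbitrarily near $-1$, we can choose $\beta$ with $H_\beta\ge(2/\pi-o(1))L$.

Take $\mu=\nu_{a,\beta}$. It has the first $m$ covariances of $\sigma_a$, so $S_m(\mu)\le2a=\varepsilon$. Choose $f\in\mathcal P_m$ with unimodular values at the nodes so that $f(x)=\int f(y)K_a(x,y)\,d\mu(y)=H_\beta$. Then

$$1=\int|f|^2d\mu=(1-a)\|f\|_\sigma^2+aH_\beta^2.$$

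Lemma III.1 gives

$$R_m(\mu)\ge2(1-\|f\|_\sigma^2)=\frac{\varepsilon}{1-a}(H_\beta^2-1).\qquad∎$$

Proposition V.2 and Szegő's theorem prove the negative half of part 3 of Theorem V.1. With Proposition V.3 they prove part 1. Propositions A.2 and A.3 supply the rest.

## VI. Examples

### A. One Covariance

Let $\sigma=\lambda$, $m=1$ and $0<c<1$. The measures

$$\mu=\tfrac12(\delta_x+\delta_{\bar x})\ \ \text{with }\operatorname{Re}x=c,\qquad \mu'=\tfrac{1+c}2\delta_1+\tfrac{1-c}2\delta_{-1}$$

have the same first covariance, and $S_1(\mu)=R_1(\mu')=c$. However, $R_1(\mu)=2c/(1+c)$. The upper bound comes from $\nu=(\mu+c\delta_{-1})/(1+c)$, and the lower bound from $q=(1+\cos\theta)/(1+c)$. As $c\to0$, the ratio tends to $2=\Lambda_2^2$.

### B. A Band-Limited Target

Let $w=4$ for $|\theta|\le\pi/4$ and $w=0$ elsewhere. The polynomial $(z-1)^m$ gives $e_m\le(2-\sqrt2)^m$. Proposition V.2 produces $\mu$ with

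$$S_{m+1}(\mu)\le2(2-\sqrt2)^m,\qquad R_{m+1}(\mu)\ge1/16.$$

With 51 covariance constraints, the formula returns less than $10^{-11}$ although the distance is at least $0.0625$.

### C. A Target with a Spectral Line

Absolute continuity cannot be dropped from part 3 of Theorem V.1. Suppose $\sigma(\{1\})=b>0$, and fix $0<\varepsilon\le1$. Let $m=2l$, $x=e^{i\varepsilon/m}$ and $\mu=\sigma+b(\delta_x-\delta_1)$. Bernstein's inequality gives $S_m(\mu)\le\varepsilon$.

Let $f$ be a multiple of $(1-z^l)(1+z+\dots+z^{l-1})/l$ with $|f(x)|=1$. As $l\to\infty$, these polynomials are uniformly bounded and tend to zero at every point of $\mathbb T$. Hence $J_\mu(|f|^2)\ge b-o(1)$, and $\omega_\sigma(\varepsilon)\ge2b$ for every $\varepsilon>0$.

## VII. Conclusion

Under $m$ covariance constraints, the signed-measure formula loses a worst-case factor of at least $\Lambda_{m+1}^2$ for every target with infinite support, and exactly this factor for white noise. For targets with a density, it controls the true distance uniformly in $m$ precisely under Szegő's condition. For smooth positive densities the optimal modulus is asymptotic to $(4/\pi^2)\,\varepsilon\log^2(1/\varepsilon)$. We have not determined the uniform behavior for atomless targets with a singular part.

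## Appendix: Upper Bounds in Theorem V.1

We replace the polynomial $f$ of Lemma III.1 by a nearby polynomial of the same degree with controlled supremum. Truncation by an outer function is a familiar Hardy space device, used for instance in [12]. Here it is combined with Fejér means to preserve the degree.

Let $k$ be the Fejér kernel with $\hat k(j)=(1-|j|/m)^+$. Divide $\mathbb T$ into $2m$ equal arcs. For $h\in\mathcal P_m$, let $h^\sharp$ equal $\sup_I|h|$ on each arc $I$. The first part of the next lemma is an estimate of Plancherel–Pólya type.

**Lemma A.1.** *For $h\in\mathcal P_m$,*

$$\int\log^+(e^{-\pi}h^\sharp)\,d\lambda\le2\int\log^+|h|\,d\lambda,\qquad\|h^\sharp\|_1\le2e^\pi\|h\|_1. \tag{7}$$

*If $f$ is as in (3), $p\in\mathcal P_m$ and $g=\min(1,2(f-p)^\sharp)$, then*

$$R_m(\mu)\le(\|p\|_\infty^2+5)S_m(\mu)+2(\|p\|_\sigma^2-\|f\|_\sigma^2)+10\int k*g\,d\sigma. \tag{8}$$

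*Proof.* Put $d=\pi/m$ and $N=\int\log^+|h|\,d\lambda$. The function $U(\xi)=\log^+(e^{-\pi}|h(e^{i\xi})|)$ is subharmonic. Its mean over a period on each line $\operatorname{Im}\xi=y$, $|y|\le d$, is at most $N$. For $y\ge0$ this is monotonicity of circular means. For $y<0$, use $|h(z)|=|z|^m|h^*(1/\bar z)|$.

The mean value inequality on discs of radius $d$ gives

$$\sup_IU\le\frac1{\pi d^2}\iint_{3I\times[-d,d]}U,$$

where $3I$ is the concentric interval of triple length. The average of the right side over the arcs is at most $6N/\pi\le2N$. This proves the first inequality in (7). Applying it to $h/s$ and integrating over $s>0$ proves the second.

We have $k(e^{i\theta})\ge4m/\pi^2$ for $|\theta|\le\pi/m$, so $g\le5\,k*g$. The function $t\mapsto\min(t^2,1)$ is 2-Lipschitz with values in $[0,1]$. Hence

$$\min(|f|^2,1)\le|p|^2+5\,k*g.$$

The right side lies in $\mathcal T_m$ and has oscillation at most $\|p\|_\infty^2+5$. Integrate against $\mu$, and use (3) and the definition of $S_m$. ∎

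**Proposition A.2.** *If $\sigma=w\lambda$ and $\log w\in L^1(\lambda)$, then $\omega_\sigma(\varepsilon)\to0$.*

*Proof.* Suppose that along a sequence of pairs $(m,\mu)$ we have $S_m(\mu)\to0$ while $R_m(\mu)$ stays bounded away from zero. We suppress the sequence index. Let $f$ be as in (3), so that $\|f\|_\sigma\le1$. For fixed $m$ this bounds $\|f\|_\infty$, so Lemma III.1 forces $m\to\infty$.

The inequality $\log^+|h|\le|h|\sqrt w+\frac12|\log w|$ and uniform integrability give the following implication:

$$\sup\|h\|_\sigma<\infty\ \text{ and }\ h\to0\text{ in measure}\quad\Longrightarrow\quad\int\log^+|h|\,d\lambda\to0. \tag{9}$$

Convergence in measure means the same for $\sigma$ and $\lambda$, since $w>0$ a.e. Define

$$\eta_m=\inf_\psi\Big(5\|\sqrt w-\psi\|_2+\frac2m\sum_j|j||\hat\psi(j)|\Big),$$

where $\psi$ runs over trigonometric polynomials. Then $\eta_m\to0$.

*Step 1: the truncation level.* We use the usual subsequence splitting argument of Kadec and Pełczyński. Pass to a subsequence along which $A(s)=\lim\int\min(|f|,s)^2d\sigma$ exists for each positive integer $s$. These limits increase to some $A\le1$. Let $t\to\infty$ so slowly that

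$$\int\min(|f|,t)^2d\sigma\to A,\qquad t^2S_m(\mu)\to0,\qquad t\eta_m\to0.$$

Let $\Phi$ be outer, with $|\Phi|=\min(1,t/|f|)$ and $\Phi(0)>0$. By (9) applied to $f/t$, we have $\Phi(0)\to1$. Thus $\|1-\Phi\|_2^2\le2-2\Phi(0)\to0$.

Put $u=f\bar\Phi-f\Phi$, so that $|u|=\min(|f|,t)\,|\bar\Phi/\Phi-1|\le2t$. For fixed $s$, bounded convergence gives $\limsup\|u\|_\sigma^2\le4(A-A(s))$. Hence $\|u\|_\sigma\to0$.

*Step 2: restoring the degree.* Let $\Pi$ be the Fourier multiplier with symbol $\min(1,\max(0,j/m))$. The function $f\Phi$ has frequencies at least $0$, and $f\bar\Phi$ has frequencies at most $m$. Therefore

$$p:=f\Phi+\Pi u=k*(f\Phi)+(z^mk)*(f\bar\Phi)$$

belongs to $\mathcal P_m$. Moreover $\|p\|_\infty\le2t$, and so $\|\Pi u\|_\infty\le3t$.

On $L^2(\lambda)$, the operator $\Pi$ is a contraction, and its commutator with multiplication by $z^j$ has norm at most $|j|/m$. Thus

$$\|\psi\Pi u\|_2\le\|\psi u\|_2+\frac{2t}m\sum_j|j||\hat\psi(j)|.$$

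Replacing $\psi$ by $\sqrt w$ in the two norms costs at most $5t\|\sqrt w-\psi\|_2$. Hence $\|\Pi u\|_\sigma\le\|u\|_\sigma+t\eta_m\to0$.

*Step 3: conclusion.* It follows that $\|p\|_\sigma\le\|f\|_\sigma+o(1)$. The polynomial $h=f-p=f(1-\Phi)-\Pi u$ is bounded in $L^2(\sigma)$ and tends to zero in measure. Apply (9) and (7) to $h/s$ for each $s>0$. This shows that $h^\sharp\to0$ in measure.

So $k*g\to0$ in $L^1(\lambda)$. Since $0\le k*g\le1$, also $\int k*g\,d\sigma\to0$. Now (8) gives $R_m(\mu)\to0$, a contradiction. ∎

**Proposition A.3.** *Let $\sigma=w\lambda$ with $\sum_j|j||\hat w(j)|<\infty$ and $\min w>0$. With $L=\log(1/\varepsilon)$, as $\varepsilon\to0$,*

$$\omega_\sigma(\varepsilon)\le\varepsilon\Big(\frac2\pi L+O(\log L)\Big)^2.$$

*Proof.* Constants depend only on $w$. Let $S_m(\mu)\le\varepsilon$, and take $f,\nu$ from (3). Then $\|f\|_2\le C$. Put $F=k*f$ and $G=k*f^*$. Comparison of coefficients gives $f=F+G^*$. Since $|f^*|=|f|$ on $\mathbb T$, everything proved below for $F$ also holds for $G$.

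*Step 1: reduction to a Riesz projection.* Let $T$ be a Fourier multiplier whose symbol has total variation at most 2. Expanding in Fourier series gives $\|T(z^jv)-z^jTv\|_\infty\le2|j|\|v\|_1$ for $v\in L^2$. Hence

$$\|T(wv)-wTv\|_\infty\le C\|v\|_1. \tag{10}$$

Let $u=k*(f\nu)$. By (3),

$$|u|\le k*\nu=k*w\le(1+C_0/m)w.$$

The Fourier coefficients of $f\nu$ and $fw$ agree at $0,\dots,m$. Let $P_+$ be the projection on nonnegative frequencies. Two applications of (10) give

$$wF=P_+u+O(1)=wP_+(u/w)+O(1).$$

Set $u_0=u/((1+C_0/m)w)$. Since $\|F\|_\infty\le C\sqrt m$, we obtain

$$F=P_+u_0+O(1),\qquad|u_0|\le1. \tag{11}$$

Apply (10) also to the symbol equal to $\frac jm(1-\frac jm)$ on $[0,m]$ and zero elsewhere. This gives $w(F-k*F)=(z^mk)*u+O(1)$, so

$$\|F-k*F\|_\infty\le C. \tag{12}$$

*Step 2: exponential integrability.* We use two classical facts about the conjugate function $\tilde v$ [13, Ch. VII].

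- If $v$ is real and $|v|\le1$, then $\int e^{\gamma\tilde v}d\lambda\le1/\cos\gamma$ for $0<\gamma<\pi/2$.
- For $1<r\le2$, we have $\|\tilde v\|_r\le C(r-1)^{-1}\|v\|_r$.

Take $\gamma=\frac\pi2(1-1/L)$, so that $1/\cos\gamma\le L$. Apply the first fact to $\operatorname{Re}(\xi u_0)$ for $\lceil L\rceil$ equally spaced $\xi\in\mathbb T$, and sum. This gives

$$\int e^{\gamma\cos(\pi/L)|\tilde u_0|}d\lambda\le L(L+1).$$

By (11), $|F|\le|\tilde u_0|/2+C$. With $b=2\gamma\cos(\pi/L)=\pi-O(1/L)$, we get $\int e^{b|F|}d\lambda\le CL^2$. In particular, $\|F\|_L\le CL$.

*Step 3: truncation.* Put

$$t=\frac{L+5\log L}b,\qquad v=\log^+\frac{|F|}t,\qquad\Phi=e^{-(v+i\tilde v)},\qquad r=\frac L{L-1}.$$

For large $L$ we have $v\le(|F|-t)^+$ and $r\le b$. Therefore

$$\int v^rd\lambda\le\int e^{b(|F|-t)}d\lambda\le C\varepsilon L^{-3}.$$

Since $(\varepsilon L^{-3})^{-1/L}$ is bounded, also $\|v\|_r\le C\varepsilon L^{-3}$. Because $v\ge0$, we have $|1-\Phi|\le|v+i\tilde v|$. Hölder's inequality and the second fact yield

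$$\|F(1-\Phi)\|_1\le\|F\|_L\cdot CL\|v\|_r\le C\varepsilon/L.$$

Define

$$F_1=F-k*\big(F(1-\Phi)\big)=(F-k*F)+k*(F\Phi)\in\mathcal P_m.$$

By (12) and $|F\Phi|\le t$, we have $\|F_1\|_\infty\le t+C$. Also $\|F-F_1\|_1\le C\varepsilon/L$. Construct $G_1$ in the same way, and set $p=F_1+G_1^*$. Then

$$\|p\|_\infty\le2t+C=\frac2\pi L+O(\log L),\qquad\|f-p\|_1\le C\varepsilon/L.$$

Since $|p|^2-|f|^2\le2|p||f-p|$ and $w$ is bounded, the second term of (8) is at most $C\varepsilon$. By (7), so is the third. The first term gives the stated bound. ∎

## References

[1] C. D. Charalambous, I. Tzortzis, S. Loyka and T. Charalambous, "Extremum problems with total variation distance and their applications," arXiv:1301.4763, 2013.

[2] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[3] I. Tzortzis, C. D. Charalambous and T. Charalambous, "Dynamic programming subject to total variation distance ambiguity," arXiv:1402.1009, 2014.

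[4] N. Alon, O. Goldreich and Y. Mansour, "Almost k-wise independence versus k-wise independence," *Inform. Process. Lett.*, vol. 88, pp. 107–110, 2003.

[5] R. O'Donnell and Y. Zhao, "On closeness to k-wise uniformity," arXiv:1806.03569, 2018.

[6] J. Karlsson and T. T. Georgiou, "Uncertainty bounds for spectral estimation," arXiv:1201.4469, 2012.

[7] L. Brutman, "On the polynomial and rational projections in the complex plane," *SIAM J. Numer. Anal.*, vol. 17, pp. 366–372, 1980.

[8] L. Brutman and A. Pinkus, "On the Erdős conjecture concerning minimal norm interpolation on the unit circle," *SIAM J. Numer. Anal.*, vol. 17, pp. 373–375, 1980.

[9] W. B. Jones, O. Njåstad and W. J. Thron, "Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle," *Bull. London Math. Soc.*, vol. 21, pp. 113–152, 1989.

[10] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, 2005.

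[11] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, pp. 183–216, 1985.

[12] J. Bourgain, "New Banach space properties of the disc algebra and $H^\infty$," *Acta Math.*, vol. 152, pp. 1–48, 1984.

[13] A. Zygmund, *Trigonometric Series*, vol. I, 2nd ed. Cambridge University Press, 1959.
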